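\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}

\title{A Logistic Limit Law for Privacy Amplification\\ via Iteration in Online PNSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sordello, Bu and Dong showed that the contraction-coefficient bound on the privacy of projected noisy stochastic gradient descent (PNSGD) has a non-trivial limit when the injected noise decays logarithmically. We ask whether the privacy of the algorithm itself has a limit at this scale. For convex losses that limit is zero. For Lipschitz and smooth losses that need not be convex, we determine it exactly, outside a countable set of domain diameters. With both Laplace and Gaussian noise, the worst-case privacy profile of an entry converges to
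$\delta(\epsilon)=(\cosh\tau-e^{\epsilon/2}\sinh\tau)_+^2$,
which is the profile of a shift of the \emph{logistic} distribution. The parameter $\tau$ is an explicit sum over the later updates, and in the Gaussian case it does not depend on the dimension. For $\epsilon>2\log\coth\tau$, we show that $\delta$ is eventually zero with Laplace noise, and doubly exponentially small in the inverse noise variance with Gaussian noise. We deduce a necessary and sufficient condition on the decay of the noise for online PNSGD to forget every entry.
\end{abstract}

\section{Introduction}
\label{sec_intro}

When a noisy optimization algorithm releases only its last iterate, the updates that follow the use of a data point help to hide it. This effect is known as privacy amplification by iteration \citep{feldman2018}. \citet{asoodeh2020} measured it with contraction coefficients, and \citet{sordello2021} used their bound to study how quickly the noise can be reduced as data accumulate. They found logarithmic decay rates under which the bound converges to a constant. This leaves open whether the logarithmic scale and the limit belong to the algorithm or only to the bound. In this paper we compute the limit of the exact worst-case privacy.

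We first fix the notation. For $\gamma\ge1$, the hockey-stick divergence is
\[
E_\gamma(\mu\|\nu)=\int(d\mu-\gamma\,d\nu)_+=\sup_{0\le f\le1}\big(\E_\mu f-\gamma\,\E_\nu f\big).
\]
A mechanism is $(\epsilon,\delta)$-differentially private (DP) for its $i$-th entry if $E_{e^\epsilon}\le\delta$ for its output distributions on any two datasets that differ only in that entry. We always write $\gamma=e^\epsilon$. The contraction coefficient of a Markov kernel $K$ is
\[
\eta_\gamma(K)=\sup_{w,w'}E_\gamma\big(K(w)\,\|\,K(w')\big).
\]

Let $\K\subset\R^d$ be compact and convex, with diameter at most $D$. On a dataset $x_1,\dots,x_n$, PNSGD with learning rate $\eta$ runs
\[
\boxed{\;w_t=\Pi_\K\big(\psi_t(w_{t-1})+s_t\xi_t\big),\qquad \psi_t(w)=w-\eta\nabla_w\ell(w,x_t)\;}
\]
and releases $w_n$. The $\xi_t$ are independent. They are either standard Gaussian vectors, or, for $d=1$, Laplace variables with density $\frac12e^{-|z|}$. In the notation of \citet{sordello2021}, $s_t$ is $\eta\sigma_t$ or $\eta v_t$. We assume that for each $x$, on $\K$,
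\begin{itemize}
\item $\|\nabla_w\ell(\cdot,x)\|\le L$;
\item $\nabla_w\ell(\cdot,x)$ is $\beta$-Lipschitz.
\end{itemize}
The constants $\eta,L,\beta,D>0$ are fixed throughout. With $h=\eta L$ and $M=1+\eta\beta$, every gradient step satisfies
\begin{equation}
\label{modulus}
\|\psi_t(w)-\psi_t(w')\|\le\min\big\{M\|w-w'\|,\ \|w-w'\|+2h\big\}.
\end{equation}
In particular, $\psi_t(\K)$ has diameter at most $R=\min\{MD,D+2h\}$. Such a diameter bound is all that the following result uses.

\begin{theorem}[\citealp{asoodeh2020}]
\label{thm_known}
Let $Q$ be the standard normal tail function, and suppose that $\psi_t(\K)$ has diameter at most $R$. For every $\gamma\ge1$, the kernel $K_t$ of update $t$ satisfies
\begin{align*}
\eta_\gamma(K_t)&\le\big(1-\sqrt\gamma\,e^{-R/(2s_t)}\big)_+ &&\text{(Laplace)},\\
\eta_\gamma(K_t)&\le Q\Big(\frac{s_t\log\gamma}{R}-\frac{R}{2s_t}\Big)-\gamma\,Q\Big(\frac{s_t\log\gamma}{R}+\frac{R}{2s_t}\Big)&&\text{(Gaussian)}.
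\end{align*}
Moreover, applying $K_t$ to two distributions multiplies their $E_\gamma$-divergence by at most $\eta_\gamma(K_t)$.
\end{theorem}

\citet{sordello2021} assume that the loss is also convex, in which case one can take $R\le D$. They propose the schedules
\begin{equation}
\label{schedules}
s_t=\frac{R}{2\log(t^\alpha/C_1+C_2)}\quad\text{(Laplace)},\qquad
s_t=\frac{R}{2\sqrt{W\big(\frac{t^{2\alpha}}{2\pi C_1^2}+C_2\big)}}\quad\text{(Gaussian)},
\end{equation}
where $W$ is the Lambert function, and prove that for $\alpha>1$ the product of the coefficient bounds has a positive limit. Convex losses do not attain this limit. For such losses and $\eta\le2/\beta$, the main theorem of \citet{feldman2018} and Pinsker's inequality give $\delta\le h\,(\sum_{t=i}^ns_t^2)^{-1/2}$, which tends to zero under \eqref{schedules}.

We show that the logarithmic scale is the true one once negative curvature is allowed. Let $\delta_{i,n}(\epsilon)$ be the smallest $\delta$ for which PNSGD is $(\epsilon,\delta)$-DP for its $i$-th entry, for all domains, initial distributions and losses satisfying our assumptions. Our main result is that, as the noise vanishes,
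\begin{equation}
\label{profile}
\delta_{i,n}(\epsilon)=\Lambda_\epsilon\Big(\sum_{t=i+1}^n\lambda(s_t)\Big)+o(1),
\qquad
\Lambda_\epsilon(\tau)=\big(\cosh\tau-e^{\epsilon/2}\sinh\tau\big)_+^2,
\end{equation}
for an explicit function $\lambda$ and all but countably many $D$.

The function $\Lambda_\epsilon$ is the privacy profile of a simple mechanism. If $F(z)=1/(1+e^{-z})$ and $a>0$, then elementary calculus gives
\[
\sup_z\,[F(z+a)-\gamma F(z)]=\frac{(e^{a/2}-\sqrt\gamma)_+^2}{e^a-1},
\]
which equals $\Lambda_\epsilon(\tau)$ for $a=2\log\coth\tau$. Thus, whichever of the two noises is injected, the last iterate is asymptotically as private as a query of sensitivity $2\log\coth\tau$ released with standard logistic noise.

In Section~\ref{sec_order} we derive $\Lambda_\epsilon$ from a finite-sample contraction inequality. In Section~\ref{sec_asymptotic} we identify $\lambda$ and prove \eqref{profile}, and in Section~\ref{sec_online} we find the critical decay of the noise.

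\section{Related Work}
\label{sec_related}

The closest work is \citet{sordello2021}, from which we take the asymptotic regime and the schedules \eqref{schedules}. Contraction of the hockey-stick divergence has since been applied to non-convex losses by \citet{asoodeh2023} and to projected Langevin sampling by \citet{daeijavad2026}. \citet{lee2026} use Doeblin curves to treat unconstrained online learning. These are upper bounds built from the contraction of single updates. In our setting, the one-step coefficients of Theorem~\ref{thm_known} miss the true rate by a constant factor for Laplace noise and by an exponentially large factor for Gaussian noise.

A second approach merges two runs by shifting their noise \citep{feldman2018,altschuler2022,bok2024}. It has been extended beyond convexity by \citet{chien2024} and \citet{bravo2025}. When $M>1$, the cost of the shifts remains of order $s^{-2}$ however many updates are used, so this cost alone gives no guarantee as $s\to0$. We use the same shifts in Appendix~\ref{app_overlap}, as rare opportunities to merge, and show that the opportunities starting at different times add up.

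The inequality iterated in Section~\ref{sec_order} is due to \citet{balle2019}. That $E_\gamma$ can vanish after finitely many steps was observed by \citet{zamanlooy2024}. Losses that push the iterate away from a threshold were used for auditing by \citet{cebere2024}. Our lower bound uses smooth losses of this kind, with a threshold that moves according to $\epsilon$ and the elapsed time.

Finally, logarithmic schedules and series criteria are classical in simulated annealing \citep{hajek1988,holley1989}, as is the reduction of a small-noise chain to jumps between wells \citep{bovier2015}. Those results concern a given landscape. Here we optimize over all sequences of losses and obtain the whole privacy profile. To our knowledge, the limit \eqref{profile} and its matching lower bound are new.

\section{Contraction with a Varying Order}
\label{sec_order}

The product bound evaluates every contraction coefficient at the same order $\gamma$. A larger order becomes available as the divergence decreases, and the resulting recursion can be solved.

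\begin{theorem}
\label{thm_order}
Let $\gamma\ge1$, $\zeta\ge0$ and $\omega_1,\dots,\omega_N\ge0$, and put $\tau=\sum_j\omega_j$. Suppose that the kernels $K_1,\dots,K_N$ satisfy
\[
\eta_\Gamma(K_j)\le(1-2\omega_j\sqrt\Gamma)_+\qquad\text{for all $\Gamma\ge1$ such that $(\Gamma-1)\zeta\le\gamma-1$}.
\]
If $E_\gamma(\mu\|\nu)\le A$, then
\[
E_\gamma(\mu K_1\cdots K_N\,\|\,\nu K_1\cdots K_N)\le
\max\Big\{\zeta,\ \big(\sqrt A\cosh\tau-\sqrt{A+\gamma-1}\,\sinh\tau\big)_+^2\Big\}.
\]
For $A=1$ the second term is $\Lambda_\epsilon(\tau)$.
\end{theorem}

\begin{proof}
Suppose $\delta=E_\gamma(\mu\|\nu)>0$. The positive and negative parts of $\mu-\gamma\nu$ have masses $\delta$ and $\delta+\gamma-1$. Hence $\mu-\gamma\nu=\delta(\mu'-\Gamma\nu')$ for probability measures $\mu',\nu'$ and the order $\Gamma$ below. Joint convexity of $E_\Gamma$ gives the inequality of \citet{balle2019},
\begin{equation}
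\label{balle}
E_\gamma(\mu K\|\nu K)=\delta\,E_\Gamma(\mu'K\|\nu'K)\le\delta\,\eta_\Gamma(K),
\qquad \Gamma=1+\frac{\gamma-1}{\delta}.
\end{equation}

Let $\delta_j$ be the divergence after $j$ kernels. We may assume $\delta_N>\zeta$, so that $\delta_j>\zeta$ for all $j$. Then \eqref{balle} yields
\[
\delta_j\le\delta_{j-1}-2\omega_j\sqrt{\delta_{j-1}(\delta_{j-1}+\gamma-1)}.
\]
The function $H(\delta)=\log(\sqrt\delta+\sqrt{\delta+\gamma-1})$ has derivative $1/(2\sqrt{\delta(\delta+\gamma-1)})$, so it is increasing and concave. Therefore $H(\delta_j)\le H(\delta_{j-1})-\omega_j$, and $H(\delta_N)\le H(A)-\tau$. The claim follows from the identity $2\sqrt\delta=e^{H(\delta)}-(\gamma-1)e^{-H(\delta)}$.
\end{proof}

For Laplace noise, Theorem~\ref{thm_known} allows $\zeta=0$ and $\omega_t=\frac12e^{-R/(2s_t)}$. Consider the online experiment of \citet{sordello2021}, where $\epsilon=1$, $\alpha=1.5$ and $i=C_1=C_2=100$. There $\omega_t\ge1/360$ for $t\le400$, and $300/360>\artanh(e^{-1/2})$. Hence $\delta=0$ for every $n\ge400$, while the product bound stays positive forever.

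In general, the one-step rates are not sharp. We now find the rates for which Theorem~\ref{thm_order} becomes an asymptotic equality.

\section{Asymptotic Analysis of the Exact $\delta$ under Vanishing Noise}
\label{sec_asymptotic}

Fix $\varrho\in(0,1)$, and call a positive schedule \emph{admissible} if $\varrho s_t\le s_{t+1}\le s_t$ for all $t$. This covers fixed noise and, for a suitable $\varrho$, the schedules \eqref{schedules}. For the functions $\lambda$ defined below, write $\lambda_t=\lambda(s_t)$ and $\tau_{i,n}=\sum_{t=i+1}^n\lambda_t$. We consider any sequence of admissible schedules and indices $i\le n$ along which
\begin{equation}
\label{regime}
s_i\to0\qquad\text{and}\qquad\tau_{i,n}\to\tau\in[0,\infty],
\end{equation}
and we set $\Lambda_\epsilon(\infty)=0$. By passing to subsequences, convergence under \eqref{regime} is equivalent to \eqref{profile} with an error that is uniform in $i$, $n$ and the schedule as $s_i\to0$.

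\subsection{Laplace Noise}

For Laplace noise define
\begin{equation}
\label{rate_laplace}
\Theta=R=\min\{MD,D+2h\},\qquad
P_M=\prod_{l=1}^\infty\frac1{1-M^{-2l}},\qquad
\lambda(s)=\frac{P_M}{2}\,e^{-\Theta/(2s)}.
\end{equation}
Put $k=0$ if $MD<D+2h$, and $k=1$ otherwise.

\begin{theorem}
\label{thm_laplace}
Consider PNSGD with Laplace noise, and suppose $MD\ne D+2h$. Under \eqref{regime},
\[
\delta_{i,n}(\epsilon)\to\Lambda_\epsilon(\tau)\qquad\text{for every }\epsilon\ge0.
\]
If $0<\tau<\infty$ and $\epsilon>2\log\coth\tau$, then eventually $\delta_{i,n}(\epsilon)=0$.
\end{theorem}

In particular, the best pure DP parameter of entry $i$ converges to $2\log\coth\tau$. The factor $P_M$ is the gain over the one-step rate. It comes from the small noise terms that follow a large jump, while the iterate is still near an unstable point.

\subsection{Gaussian Noise}

Gaussian noise crosses the domain most cheaply in several steps, and this changes the exponent. Define
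\begin{equation}
\label{rate_gaussian}
\kappa=\frac1{M^2-1},\qquad
\Theta=\min_{j\in\{0,1,2,\dots\}}\frac{D+2jh}{\sqrt{j+\kappa}},\qquad
\lambda(s)=Q\Big(\frac{\Theta}{2s}\Big),
\end{equation}
and let $k$ be a minimizing $j$. The choices $j=0$ and $j=1$ show that $\Theta<R$.

\begin{theorem}
\label{thm_gaussian}
Consider PNSGD with Gaussian noise, in a dimension that may vary along the sequence, and suppose that the minimizer in \eqref{rate_gaussian} is unique. Under \eqref{regime},
\[
\delta_{i,n}(\epsilon)\to\Lambda_\epsilon(\tau)\qquad\text{for every }\epsilon\ge0.
\]
If $0<\tau<\infty$ and $\epsilon>2\log\coth\tau$, then eventually $\delta_{i,n}(\epsilon)\le\exp(-\lambda_i^{-1/3})$.
\end{theorem}

For given $\eta,L,\beta$, the uniqueness assumptions in the two theorems exclude only countably many values of $D$. They are used only for the lower bounds.

The upper bounds use the losses only through \eqref{modulus}, and the losses in the lower bounds have curvature in $[-\beta,0]$. Both theorems therefore also hold for $L$-Lipschitz losses with curvature in $[-\beta,2/\eta]$, however small the fixed constant $\beta>0$ is.

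\subsection{Proof of the Two Theorems}

We need two estimates. Set $J=\lceil1/s\rceil$ and $m(s)=J^2$, and note that $m(s)\le\lambda(s)^{-1/2}$ for small $s$. The first estimate, proved in Appendix~\ref{app_overlap}, says that every sequence of losses contracts at rate at least $\lambda$ per update.

\begin{lemma}
\label{lem_overlap}
Let $K$ be the kernel of $m=m(s)$ consecutive updates that satisfy \eqref{modulus} and have noise scales at least $s$. For every fixed $G\ge1$, as $s\to0$,
\begin{equation}
\label{overlap}
\eta_\Gamma(K)\le1-(2-o(1))\sqrt\Gamma\,m\lambda(s),
\end{equation}
uniformly in $1\le\Gamma\le G$, the updates and the dimension. For Gaussian noise and sufficiently small $s$, we also have
\begin{equation}
\label{overlap_all}
\eta_\Gamma(K)\le1-\tfrac12\min\big\{1,\ m\lambda(s)\Gamma^{1/8}\big\}\qquad\text{for all }\Gamma\ge1.
\end{equation}
\end{lemma}

The second estimate, proved in Appendix~\ref{app_escape}, concerns the losses that attain this rate. Let $r=D/2$ and $\K=[-r,r]$, and let $\clip_a$ denote projection onto $[-a,a]$. The negative Huber loss with center $c$ has derivative $-\clip_L(\beta(w-c))$. It satisfies our assumptions, and its gradient step is
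\[
\psi^c(w)=w+\clip_h\big((M-1)(w-c)\big).
\]
Put $\upsilon(s)=sM^{k-1}$ for Laplace noise and $\upsilon(s)=s^2(k+\kappa)/(r+kh)$ for Gaussian noise.

\begin{lemma}
\label{lem_escape}
Assume the uniqueness condition of the relevant theorem. Let $X_0=r$ and $X_j=\Pi_\K(\psi^{c_j}(X_{j-1})+s_j\xi_j)$, where $s_1=s$, $0\le s_j\le s$ and $c_j\le\theta\upsilon(s)$. As $s\to0$,
\[
\P\big(X_j<r\text{ for all }1\le j\le m(s)\big)\le(1+o(1))\,e^\theta\lambda(s),
\]
uniformly in the scales, the centers, and $\theta$ in a bounded set.
\end{lemma}

Moving the center thus trades escapes from one endpoint against escapes from the other, at rates at most about $e^\theta\lambda$ and $e^{-\theta}\lambda$. The minimum of $e^\theta+\Gamma e^{-\theta}$ is $2\sqrt\Gamma$, which matches \eqref{overlap}.

\begin{proof}[Proof of Theorems~\ref{thm_laplace} and~\ref{thm_gaussian}]
\emph{Levels and blocks.} Fix $\zeta\in(0,1)$. Divide the indices in $(i,n]$ into \emph{levels}, where level $l$ consists of the $t$ with $(1-\zeta)^{l+1}<\lambda_t\le(1-\zeta)^l$. Each level is an interval. Let $s^{(l)}$ be the smallest scale in a non-empty level, and call its last $m(s^{(l)})$ indices \emph{terminal} (all of them, if there are fewer). Then
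\begin{equation}
\label{terminal}
\sum_{t\text{ terminal}}\lambda_t\le\sum_{l:\,(1-\zeta)^{l+1}<\lambda_i}(1-\zeta)^{(l-1)/2}=O(\sqrt{\lambda_i})=o(1).
\end{equation}
Cut each level into consecutive blocks of length $m(s^{(l)})$, leaving out only terminal indices. Give each block the weight $m(s^{(l)})\lambda(s^{(l)})$. Every weight is at most $\sqrt{\lambda_i}$, and the weights sum to at least $(1-\zeta)(\tau_{i,n}-o(1))$.

\emph{The limit.} After update $i$, the two runs use the same kernels. Apply Lemma~\ref{lem_overlap} to each block with $G=1+(\gamma-1)/\zeta$. Then apply Theorem~\ref{thm_order} with $A=1$, taking $\omega_j=0$ for the updates that were left out. We obtain
\[
\limsup\delta_{i,n}(\epsilon)\le\max\big\{\zeta,\ \Lambda_\epsilon((1-\zeta)\tau)\big\}.
\]
Letting $\zeta\to0$ gives the upper bound. The matching lower bound is derived from Lemma~\ref{lem_escape} in Appendix~\ref{app_lower}.

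\emph{Beyond the cutoff.} Let $0<\tau<\infty$ and $\epsilon>2\log\coth\tau$. Then $\gamma>1$ and $\tau^*=\artanh(e^{-\epsilon/2})<\tau$. Choose $n'\le n$ with $\tau_{i,n'}\to\tau^*$. By the upper bound, the divergence at time $n'$ is at most some $A=o(1)$.

For Laplace noise, apply Theorem~\ref{thm_order} to the updates after $n'$, with $\zeta=0$ and the one-step rates $\lambda_t/P_M$ from Theorem~\ref{thm_known}. Their sum tends to $(\tau-\tau^*)/P_M>0$, so the bound is eventually zero.

For Gaussian noise, cut $(n',n]$ into blocks as above with $\zeta=1/2$. Their total weight is at least $(\tau-\tau^*)/2-o(1)$. We may assume that the divergence $\delta$ stays positive. By \eqref{balle} and \eqref{overlap_all}, a block of weight $\omega$ either reduces $\delta$ by at least a half, or reduces it by at least $\frac12\omega(\gamma-1)^{1/8}\delta^{7/8}$. In the second case, concavity shows that $\delta^{1/8}$ drops by at least $\omega(\gamma-1)^{1/8}/16$. Blocks of the second kind therefore have total weight $O(A^{1/8})=o(1)$. It follows that there are at least a constant times $\lambda_i^{-1/2}$ blocks of the first kind, which proves the claim.
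\end{proof}

\section{Critical Decay Rates in the Online Setting}
\label{sec_online}

We now fix one infinite admissible schedule with $s_t\to0$ and let the data arrive without end. We keep the uniqueness assumptions of Section~\ref{sec_asymptotic}.

\begin{corollary}
\label{cor_series}
Let $\epsilon\ge0$. If $\sum_t\lambda(s_t)=\infty$, then $\lim_n\delta_{i,n}(\epsilon)=0$ for every $i$. If $\sum_t\lambda(s_t)<\infty$, then $\inf_{n\ge i}\delta_{i,n}(\epsilon)\to1$ as $i\to\infty$.
\end{corollary}

\begin{proof}
The upper bound in Section~\ref{sec_asymptotic} allows arbitrary distributions at time $i$, so it also bounds $\delta_{i_0,n}$ for each $i_0\le i$. If the series diverges, let $i\to\infty$ and choose $n$ with $\tau_{i,n}\to\infty$. The first claim follows because $\delta_{i_0,n}$ is non-increasing in $n$. If the series converges, then $\sup_n\tau_{i,n}\to0$, and the second claim follows from $\Lambda_\epsilon(0)=1$.
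\end{proof}

The schedules of \citet{sordello2021} have exactly the right form to locate this transition, once $R$ is replaced by $\Theta$.

\begin{corollary}
\label{cor_critical}
Use \eqref{schedules} with $\Theta$ in place of $R$, where $\alpha,C_1>0$ and $C_2\ge1$. Then $\lim_n\delta_{i,n}(\epsilon)=0$ for every $i$ if and only if $\alpha\le1$. If $\alpha=1$, $i\to\infty$ and $n/i\to x\in(1,\infty)$, then
\[
\delta_{i,n}(\epsilon)\to\frac14\Big((e^{\epsilon/2}+1)\,x^{-C}-(e^{\epsilon/2}-1)\,x^{C}\Big)_+^2,
\]
where $C=P_MC_1/2$ for Laplace noise and $C=C_1$ for Gaussian noise. Moreover, for each fixed $a>0$, the smallest $\epsilon$ with $\delta_{i,n}(\epsilon)\le n^{-a}$ converges to
\[
2\log\frac{x^{2C}+1}{x^{2C}-1}.
\]
\end{corollary}

\begin{proof}
In both cases $\lambda_t\sim Ct^{-\alpha}$. For Gaussian noise this follows from $Q(\sqrt{W(y)})\sim(2\pi y)^{-1/2}$. Corollary~\ref{cor_series} gives the first claim. For $\alpha=1$ we have $\tau_{i,n}\to\tau=C\log x$, which gives the limit of $\delta_{i,n}$. That limit is positive for $\epsilon<2\log\coth\tau$. For larger $\epsilon$, Theorems~\ref{thm_laplace} and~\ref{thm_gaussian} make $\delta_{i,n}(\epsilon)$ smaller than any power of $1/n$.
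\end{proof}

The difference between $\Theta$ and $R$ can be large. For the values $L=10$, $\beta=0.5$, $\eta=0.01$ and $D=1$ used by \citet{sordello2021}, Gaussian noise has $R=1.005$ and $\Theta\approx0.100$. The critical noise is then about ten times smaller than the one-step coefficient suggests, with no convexity assumption.

\section{Conclusion}

We have determined the limiting worst-case privacy profile of online PNSGD with vanishing noise, for Lipschitz and smooth losses. The profile is logistic for both noise distributions. The noise and the geometry enter only through the rate $\lambda$, and the divergence of $\sum_t\lambda(s_t)$ decides whether every entry is eventually forgotten.

Our limits keep $\eta,L,\beta$ and $D$ fixed, and we have not quantified the speed of convergence. The lower bound is attained on a segment, so a particular domain such as a ball may be more private. We have not determined the exact limit at the excluded diameters, where only our upper bounds apply.

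\appendix

\section{Proof of Lemma~\ref{lem_overlap}}
\label{app_overlap}

Let $X$ and $X'$ be runs of the $m$ updates from two points of $\K$, and let $0\le f\le1$ be measurable. We need a lower bound on
\[
\mathcal O=\E[1-f(X_m)]+\Gamma\,\E f(X'_m),
\]
since the infimum of this quantity is $1-\eta_\Gamma(K)$.

We may assume that all scales equal $s$. Indeed, noise of scale $s_t\ge s$ is the sum of noise of scale $s$ and an independent variable. This is clear for Gaussian noise. For Laplace noise it follows from the ratio of characteristic functions,
\[
\frac{1+s^2u^2}{1+s_t^2u^2}=\frac{s^2}{s_t^2}+\Big(1-\frac{s^2}{s_t^2}\Big)\frac1{1+s_t^2u^2}.
\]
Conditioning on these extra variables adds constants to the maps $\psi_t$, which preserves \eqref{modulus}.

In both cases we will find disjoint events, one for each $j\le m-J$, that each contribute $(2-o(1))\sqrt\Gamma\lambda(s)$ to $\mathcal O$.

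\subsection*{Laplace noise}

We measure lengths in units of $s$.

\emph{Step 1: regularity of the test.} Let $S$ have distribution function $F$. Call $u:\R\to[0,1]$ \emph{$S$-flat} if, for all $y,y',z$,
\[
u(y)<F(z)\quad\Longrightarrow\quad u(y')\le F(z+|y'-y|).
\]
This comparison with a one-dimensional profile is in the spirit of \citet{andrews2009}. Every $u$ is $0$-flat. If $u$ is $S$-flat and $\psi$ is $M$-Lipschitz, then $u\circ\psi$ is $(S/M)$-flat.

We claim that if $u$ is $S$-flat, then $y\mapsto\E u(y+\xi)$ is $(S+\xi)$-flat, where $\xi$ is an independent Laplace variable with density $\pi$. The argument is the classical preservation of a single sign change \citep{karlin1968}. Put $g(t)=F(z+t)-u(y+t)$, and suppose $\int g\pi>0$. By flatness, $g\le0$ to the left and $g\ge0$ to the right of $t_0=\inf\{g>0\}$. For $x>0$, the ratio $\pi(t-x)/\pi(t)$ is non-decreasing and at least $e^{-x}$. Let $\rho_0>0$ be its value at $t_0$, or its limit if $t_0=-\infty$. Then
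\[
\E F(z+x+\xi)-\E u(y+x+\xi)=\int g(t)\pi(t-x)\,dt\ge\rho_0\int g\pi>0.
\]
Since $z\mapsto\E F(z+\xi)$ is the distribution function of $S+\xi$, this proves the claim for $y'>y$. For $y'<y$, apply it to $u(-\,\cdot)$.

Let $u_j(y)$ be the expectation of $f(X_m)$ given that the position at update $j$, before projection, is $y$. By backward induction over $J$ updates, for $j\le m-J$ the function $u_j$ is $S$-flat with
\[
S=\sum_{l=1}^JM^{-l}\xi_l.
\]
From now on $F$ is the distribution function of this $S$. It is continuous and strictly increasing.

\emph{Step 2: an integral bound.} Fix $B>0$, and for an $S$-flat $u$ let
\[
\mathcal I(u)=\int_{-B}^B\big[(1-u(z))e^{-z}+\Gamma u(z)e^z\big]\,dz.
\]
The coefficient of $u(z)$ has the sign of $z-z_0$, where $z_0=-\frac12\log\Gamma$. Choose $c\in[-\infty,\infty]$ with $u(z_0)=F(c-z_0)$. Flatness gives $u(z)\le F(c-z)$ for $z<z_0$ and $u(z)\ge F(c-z)$ for $z>z_0$. Replacing $u(z)$ by $F(c-z)=\P(z\le c-S)$ therefore cannot increase the integral, and
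\[
\mathcal I(u)\ge\E[e^{-Y}+\Gamma e^Y]-(1+\Gamma)e^{-B},\qquad Y=\clip_B(c-S).
\]
If $|c|>B/2$, the expectation is at least $\frac12e^{B/2}$ by symmetry of $S$. If $|c|\le B/2$, it is at least
\[
(e^{-c}+\Gamma e^c)\,\E[e^S;|S|\le B/2]\ge2\sqrt\Gamma\,\E[e^S;|S|\le B/2].
\]
The variables $e^{S}$ are bounded in $L^q$ for $1<q<M$, uniformly in $J$, and $\E e^S\to P_M$. Hence, for any $\zeta>0$, we can fix $B$ so that $\mathcal I(u)\ge(2-\zeta)\sqrt\Gamma P_M$ for all $\Gamma\in[1,G]$ and all small $s$.

\emph{Step 3: disjoint events.} Drive $X$ and $X'$ with the same noise, and put $a=\Theta/(2s)$. Given the past, choose the origin and orientation of the line so that $\psi_j(X_{j-1})=-a_j$ and $\psi_j(X'_{j-1})=a_j$, where $0\le a_j\le a$. This preserves flatness. Before projection, the two positions have densities $\frac12e^{-|z+a_j|}$ and $\frac12e^{-|z-a_j|}$. Once $a\ge2B$, these dominate, respectively,
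\[
\tfrac12e^{-a-z}\mathbf 1_{|z|\le B}\qquad\text{and}\qquad\tfrac12e^{-a+z}\mathbf 1_{|z|\le B}.
\]
By rejection sampling with an auxiliary uniform variable, there is an event on which the first position has the first sub-density, and an event on which the second has the second. Their union $N_j$ has conditional probability at most $e^{B-a}$.

The events $N_j\setminus\bigcup_{t<j}N_t$ are disjoint. Restricting both expectations in $\mathcal O$ to them and using Steps 1 and 2 gives
\[
\mathcal O\ge(m-J)\,(1-me^{B-a})\,\tfrac12e^{-a}\,(2-\zeta)\sqrt\Gamma P_M.
\]
Since $J/m\to0$, $me^{-a}\to0$ and $\zeta$ is arbitrary, \eqref{overlap} follows.

\subsection*{Gaussian noise}

\emph{Step 1: shift sizes.} For $1\le l\le J$ put
\[
b_l=M^{-(l-k)_+},\qquad V=\sum_{l=1}^Jb_l^2,\qquad a_l=\frac{(D+2kh)\,b_l}{sV},\qquad \mu^2=\sum_{l=1}^Ja_l^2.
\]
Since $V=k+\kappa-O(M^{-2J})$, we have $\mu^2=\Theta^2/s^2+o(1)$, and so $Q(\mu/2)\sim\lambda(s)$. Also, $a_1$ is of order $1/s$.

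Define $z_0=D$, then $z_l=z_{l-1}+2h-sa_l$ for $l\le k$, and $z_l=Mz_{l-1}-sa_l$ for $l>k$. By induction,
\[
b_lz_l=D+2h\min\{l,k\}-s\sum_{t\le l}b_ta_t\qquad(1\le l\le J).
\]
Thus $z_J=0$ and $z_l\ge0$ for $l\ge k$. For $l\le k$ the sequence is affine in $l$, so it is non-negative there too.

\emph{Step 2: merging the runs.} Add to each $\xi_t$ one more Gaussian coordinate, which the algorithm ignores. For $j\le m-J$, define a map $T_j:\xi\mapsto\xi'$ on noise sequences as follows. Outside $j\le t<j+J$, set $\xi'_t=\xi_t$. For $t=j+l-1$ with $1\le l\le J$, let
\[
y=\psi_t\big(X'_{t-1}(\xi')\big)-\psi_t\big(X_{t-1}(\xi)\big),\qquad \xi'_t=\xi_t-a_le^j_t.
\]
Here $e^j_t\in\R^{d+1}$ is the unit vector whose first $d$ coordinates are $y/\max\{\|y\|,sa_l\}$ and whose last coordinate is non-negative. It depends only on $\xi_1,\dots,\xi_{t-1}$.

After this update, the distance between the runs is at most $(\|y\|-sa_l)_+$. By \eqref{modulus} and induction, this is at most $z_l$. Hence $X_m(\xi)=X'_m(T_j\xi)$. Successive Gaussian changes of variables give, for every measurable $\Psi\ge0$,
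\begin{equation}
\label{girsanov}
\E\Psi(\xi)=\E\big[\Psi(T_j\xi)\,e^{U_j}\big],\qquad
U_j=\sum_{l=1}^Ja_l\big\langle e^j_{j+l-1},\xi_{j+l-1}\big\rangle-\frac{\mu^2}2.
\end{equation}
The inner products in $U_j$ are independent standard Gaussians, independent of the noise before time $j$.

\emph{Step 3: disjoint events.} Let $\chi_t=\langle e^t_t,\xi_t\rangle$. Let $H_j$ be the event that $j$ is the first index with $|\chi_j|>a_1/4$, and let
\[
G_j=\big\{|\chi_t|\le a_1/4\text{ for all }t<j\big\}\cap\big\{a_1/4<\chi_j<3a_1/4\big\}.
\]
The map $T_j$ preserves $\chi_t$ for $t<j$ and subtracts $a_1$ from $\chi_j$. Thus $\xi\in G_j$ implies that both $\xi$ and $T_j\xi$ lie in $H_j$. Since the $H_j$ are disjoint, \eqref{girsanov} gives
\[
\mathcal O\ge\sum_{j\le m-J}\E\Big[\mathbf 1_{G_j}\big(1-f(X_m)+\Gamma e^{U_j}f(X_m)\big)\Big]
\ge\sum_{j\le m-J}\E\big[\mathbf 1_{G_j}\min\{1,\Gamma e^{U_j}\}\big].
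\]

The first event in the definition of $G_j$ is independent of $(\chi_j,U_j)$, and its probability is at least $1-2mQ(a_1/4)=1-o(1)$. Given $U_j=x$, the variable $\chi_j$ is Gaussian with mean $a_1/2+a_1x/\mu^2$ and variance at most $1$. So the second event has conditional probability $1-o(1)$, uniformly for $|x|\le\sqrt\mu$. On this range the density of $U_j$ is
\[
\frac1{\mu\sqrt{2\pi}}\exp\Big(-\frac{(x+\mu^2/2)^2}{2\mu^2}\Big)=(1+o(1))\frac{\lambda(s)}2e^{-x/2}.
\]
For $1\le\Gamma\le m^8$ and small $s$,
\[
\int_{-\sqrt\mu}^{\sqrt\mu}\tfrac12e^{-x/2}\min\{1,\Gamma e^x\}\,dx=2\sqrt\Gamma-(1+\Gamma)e^{-\sqrt\mu/2}=2\sqrt\Gamma-o(1).
\]
This proves \eqref{overlap} uniformly for $\Gamma\le m^8$, and hence \eqref{overlap_all} on that range.

\emph{Step 4: large orders.} Using $T_1$ alone gives
\[
\mathcal O\ge\P(U_1\ge-\log\Gamma)=Q\Big(\frac\mu2-\frac{\log\Gamma}\mu\Big).
\]
For $0\le y\le x$ we have $Q(x-y)\ge Q(x)e^{xy-y^2/2}\ge Q(x)e^{xy/2}$, and for $y\ge x$ we have $Q(x-y)\ge\frac12$. Therefore $\mathcal O\ge\frac12\min\{1,\lambda(s)\Gamma^{1/4}\}$ for small $s$. This implies \eqref{overlap_all} for $\Gamma\ge m^8$.\qed

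\section{Proof of Lemma~\ref{lem_escape}}
\label{app_escape}

Write $m=m(s)$, $\lambda=\lambda(s)$ and $c=\theta\upsilon(s)$. Define
\[
Y_0=r-c,\qquad Y_j=\min\{MY_{j-1},\,Y_{j-1}+h\}+s_j\xi_j.
\]
The map $\psi^c(w)$ is increasing in $w$ and non-increasing in $c$, and $\clip_h(x)\ge\min\{x,h\}$. By induction, $Y_j\le X_j-c$ as long as $X_1,\dots,X_j<r$. It is therefore enough to bound the probability of
\[
\mathcal E=\{Y_j<r-c\text{ for all }1\le j\le m\}.
\]

\emph{Step 1: linear forms.} Let $y_0=h/(M-1)$, and call update $j$ \emph{additive} if $Y_{j-1}>y_0$. For a finite set $\cS$ of positive integers, put
\[
b_l=M^{-|\{1,\dots,l\}\setminus\cS|}\quad(l\ge1),\qquad \alpha_\cS=r+h\sum_{l\in\cS}b_l.
\]
If $\cS$ is the set of additive updates up to time $j$, then
\begin{equation}
\label{linear_form}
b_jY_j=\alpha_\cS-c+\sum_{l\le j}b_ls_l\xi_l.
\end{equation}
For Gaussian noise let $p=2$, and let $\|b\|$ be the $\ell_2$ norm of the infinite sequence $b$. For Laplace noise let $p=1$, and let $\|b\|$ be its $\ell_\infty$ norm. We claim that
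\begin{equation}
\label{best_path}
\alpha_\cS\ge\tfrac12\Theta\|b\|,\qquad\text{with equality exactly for }\cS=\{1,\dots,k\}.
\end{equation}

For Laplace noise, $\|b\|=b_1$. If $1\in\cS$, then $\alpha_\cS/b_1\ge r+h$, with equality only for $\cS=\{1\}$. If $1\notin\cS$, then $\alpha_\cS/b_1\ge Mr$, with equality only for $\cS=\emptyset$. Since $Mr\ne r+h$, this proves \eqref{best_path}.

For Gaussian noise, $\|b\|^2=\kappa+\sum_{l\in\cS}b_l^2$. The function
\[
x\mapsto\tfrac12\Theta\sqrt{\kappa+\|x\|_2^2}-r-h\sum_{l\in\cS}x_l
\]
is strictly convex on $[0,1]^\cS$. By \eqref{rate_gaussian} it is non-positive at every vertex, and it vanishes only at vertices with $k$ ones. It is therefore negative everywhere else. The point $(b_l)_{l\in\cS}$ has positive coordinates, so it is a vertex only if $\cS$ is an initial segment. This proves \eqref{best_path}.

We also need a tail bound. For any fixed non-zero square-summable sequence $b$ and fixed $x>0$, Chernoff's inequality gives, uniformly in $j$,
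\begin{equation}
\label{chernoff}
\P\Big(\sum_{l\le j}b_ls_l\xi_l\le-(x-o(1))\|b\|\Big)\le\exp\Big(-(1-o(1))\frac{(x/s)^p}{p}\Big)=\lambda^{(2x/\Theta)^p-o(1)}.
\end{equation}
In the Laplace case, use the exponential parameter $(1-\zeta)/(s\|b\|)$, for which the moment generating function is bounded independently of $s$ and $j$, and let $\zeta\to0$.

\emph{Step 2: three cases.} Choose $0<z<\min\{y_0,r\}$ so small that $(1-z/r)^p+(h/\Theta)^p>1$. Then fix an integer $N\ge k$ with $Nh/2>r$ and $\sqrt N(M-1)z>\Theta/2$. On $\mathcal E$, at least one of the following occurs.

(i) \emph{$Y_j>z$ for all $j<N$.} Each of the first $N$ updates has drift at least $(M-1)z$, and yet $Y_N<Y_0$. Hence $\sum_{l\le N}s_l\xi_l<-N(M-1)z$. By \eqref{chernoff} and the choice of $N$, this has probability $o(\lambda)$.

(ii) \emph{$Y_j\le z$ for some $j<N$, and $Y_{j'}>y_0$ for some $j'\in[N,m-N]$.} By \eqref{linear_form}, the first condition implies
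\[
\sum_{l\le j}b_ls_l\xi_l\le-(1-z/r-o(1))\,\alpha_\cS
\]
for one of finitely many pairs $(j,\cS)$. By \eqref{best_path} and \eqref{chernoff}, this has probability at most $\lambda^{(1-z/r)^p-o(1)}$. After the first such $j'$, one of the next $N$ noise terms must be less than $-h/2$, since otherwise $Y_{j'+N}>y_0+Nh/2>r-c$. Given the past at the stopping time $j'$, this has probability at most $\lambda^{(h/\Theta)^p-o(1)}$. The product of the two bounds is $o(\lambda)$ by the choice of $z$.

(iii) \emph{$Y_{j'}\le y_0$ for all $j'\in[N,m-N]$.} The additive updates up to time $m-N$ then form a set $\cS\subset\{1,\dots,N\}$, and \eqref{linear_form} gives
\[
\sum_{l\le m-N}b_ls_l\xi_l\le-\alpha_\cS+c+y_0M^{-(m-2N)}=-\alpha_\cS+c+o(s^2).
\]
For each $\cS\ne\{1,\dots,k\}$, this has probability $o(\lambda)$ by \eqref{best_path} and \eqref{chernoff}. It remains to consider $\cS=\{1,\dots,k\}$. For Gaussian noise the probability is at most
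\[
Q\Big(\frac{r+kh-c-o(s^2)}{s\sqrt{k+\kappa}}\Big)=(1+o(1))\,e^\theta\lambda.
\]
For Laplace noise we have $sb_1=\upsilon(s)$ and $b_l/b_1=M^{1-l}$. Condition on $\xi_2,\xi_3,\dots$ and use $\P(\xi_1\le-x)\le\frac12e^{-x}$, which holds for every real $x$. The probability is at most
\[
\tfrac12\,e^{-\Theta/(2s)+\theta+o(1)}\prod_{l=2}^{m-N}\E\exp\big(-M^{1-l}s_l\xi_l/s\big)\le(1+o(1))\,e^\theta\lambda.
\]
Adding the three cases proves the lemma.\qed

\section{Proof of the Lower Bound in Theorems~\ref{thm_laplace} and~\ref{thm_gaussian}}
\label{app_lower}

We may assume $\Lambda_\epsilon(\tau)>0$, so that $\tau<\infty$. We work on $\K=[-r,r]$. In higher dimension, take a segment on the first coordinate axis, so that the projection discards the other coordinates.

\emph{Step 1: the entries after $i$.} For $i\le t\le n$ put $A_t=\Lambda_\epsilon(\tau_{i,t})$ and $B_t=A_t+\gamma-1$. Where $\Lambda_\epsilon$ is positive, it is smooth and solves $\Lambda'=-2\sqrt{\Lambda(\Lambda+\gamma-1)}$. Hence
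\begin{equation}
\label{ode}
A_t-A_{t-1}=-2\lambda_t\sqrt{A_{t-1}B_{t-1}}+O(\lambda_t^2).
\end{equation}
For $i<t\le n$, let entry $t$ carry the negative Huber loss with center
\[
c_t=\upsilon(s_t)\log g_t,\qquad g_t=\sqrt{B_{t-1}/A_{t-1}}.
\]
Since $A_t\ge A_n\to\Lambda_\epsilon(\tau)>0$, we have $1\le g_t\le G$ for a constant $G$. For the analysis, continue the chain after time $n$ with $c_t=s_t=\lambda_t=0$. These extra updates preserve the sign of the iterate.

Let $u_t(w)$ be the probability that $w_n>0$ when the chain starts from $w$ at time $t\le n$, and let $u_t(w)=\mathbf 1_{w>0}$ for $t>n$. Every update is non-decreasing in the state, so $u_t$ is non-decreasing. Put
\[
p_t=u_t(r),\qquad q_t=u_t(-r),\qquad\Delta_t=p_t-q_t.
\]
As $u_{t-1}$ is an average of values of $u_t$, we have $p_{t-1}\le p_t$ and $q_{t-1}\ge q_t$. Also $p_n=1$ and $q_n=0$.

\emph{Step 2: escape probabilities.} For $i<t\le n$ let $m_t=m(s_t)$. Let $e_t^\pm$ be the probability that the chain started from $\pm r$ at time $t-1$ avoids that endpoint during the next $m_t$ updates. Lemma~\ref{lem_escape} and its mirror image give $e_t^\pm\le2G\lambda_t$ for all such $t$, once $s_i$ is small.

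Use the levels of Section~\ref{sec_asymptotic} with $\zeta=1/2$. If $t$ is not terminal and $t\le j\le t+m_t$, then $j\le n$ and $\lambda_j\ge\lambda_t/2$, which implies $s_j/s_t=1-o(1)$. Moreover, $g_j-g_t=O(m_t\lambda_t)=o(1)$. Thus $c_j=\upsilon(s_t)(\log g_t+o(1))$, and Lemma~\ref{lem_escape} gives
\[
e_t^\pm\le(g_t^{\pm1}+o(1))\,\lambda_t
\]
uniformly over non-terminal $t$.

Run two chains with the same noise, one from $r$ at time $t-1$ and one from $r$ at time $t$. The first stays below the second, and they coincide once the first returns to $r$. The same reasoning applies at $-r$. Evaluating $u_{t+m_t}$ on these chains gives
\[
p_t-p_{t-1}\le e_t^+\Delta_{t+m_t},\qquad q_{t-1}-q_t\le e_t^-\Delta_{t+m_t}.
\]
In particular $\Delta_t-\Delta_{t-1}\le4G\lambda_t$, and so $\Delta_{t+m_t}\le\Delta_t+4Gm_t\lambda_t=\Delta_t+o(1)$. Using \eqref{terminal} for the terminal indices, we conclude that
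\begin{equation}
\label{two_state}
p_t-p_{t-1}\le g_t\lambda_t\Delta_t+\rho_t,\qquad q_{t-1}-q_t\le g_t^{-1}\lambda_t\Delta_t+\rho_t,
\end{equation}
where $\rho_t\ge0$ and $\sum_{t=i+1}^n\rho_t=o(1)$.

\emph{Step 3: telescoping.} Let $I_t=A_tp_t-B_tq_t$. Since $B_t-B_{t-1}=A_t-A_{t-1}$, equations \eqref{ode} and \eqref{two_state} give
\begin{align*}
I_t-I_{t-1}&=(A_t-A_{t-1})\Delta_t+A_{t-1}(p_t-p_{t-1})+B_{t-1}(q_{t-1}-q_t)\\
&\le\lambda_t\Delta_t\Big(-2\sqrt{A_{t-1}B_{t-1}}+A_{t-1}g_t+B_{t-1}/g_t\Big)+O(\lambda_t^2+\rho_t).
\end{align*}
The expression in parentheses is zero by the choice of $g_t$. Summing over $i<t\le n$,
\begin{equation}
\label{endpoints}
p_i-\gamma q_i=I_i\ge I_n-o(1)=\Lambda_\epsilon(\tau)-o(1).
\end{equation}

\emph{Step 4: the first $i$ entries.} These carry linear losses, whose gradient steps are translations by at most $h$. Fix an integer $N\ge D/h$. If $i\le2N$, start from $w_0=0$ and use zero losses before time $i$. Otherwise, let the $2N$ updates before time $i$ be $N$ translations by $h$ followed by $N$ translations by $-r/N$, and use zero losses earlier. Without noise, these $2N$ updates send every point of $\K$ to $0$. By admissibility, the relevant noise scales are at most $\varrho^{-2N}s_i$. Hence in both cases $w_{i-1}\to0$ in probability.

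Let entry $i$ translate by $+h$ in the first dataset and by $-h$ in the second. Then $w_i$ converges in probability to $\min\{h,r\}$ and to $-\min\{h,r\}$, respectively. The centers $c_t$ and the noise scales tend to zero. So there is a fixed $N'$ such that, with probability $1-o(1)$, the first run is at $r$ and the second is at $-r$ at time $i+N'$.

The event $\{w_n>0\}$ therefore has probability at least $p_{i+N'}-o(1)\ge p_i-o(1)$ on the first dataset. On the second it has probability at most $q_{i+N'}+o(1)\le q_i+o(1)$. By \eqref{endpoints}, $\delta_{i,n}(\epsilon)\ge\Lambda_\epsilon(\tau)-o(1)$.\qed

\end{document}
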